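# Unmodified Affine Scaling Attains the $O(\sqrt n\,t)$ Bound on a Padded Linear Program

Claude

*Autonomous unpublished manuscript*

**Abstract**

We show that the long-step primal affine-scaling method, with no change to its direction or step rule, solves an $n$-variable linear program in Karmarkar's form (optimal value zero) to precision $t\ge\log_2 n$ in $O(\sqrt n\,t)$ iterations, provided it is run on a padded version of the problem from a prescribed starting point. Any fixed step fraction in $(0,1)$ may be used, with a constant inversely proportional to the fraction. The padding depends only on $n$ and $t$. It has $O(n^{3/2}t)$ variables, which take only $O(\sqrt n\,t)$ distinct values at each iteration. On a variant of the padded problem, Karmarkar's algorithm with exact line search has the same bound. The affine-scaling result extends to every cone with a logarithmically homogeneous self-concordant barrier, with $n$ the barrier parameter.

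## 1. Introduction

The affine-scaling method of Dikin [7], Barnes [1] and Vanderbei–Meketon–Freedman [26] scales the current iterate to the vector of ones and moves against the projected cost vector. In the long-step version of [26] it goes a fixed fraction $\lambda$ of the way to the boundary. This version converges to an optimum for $\lambda\le 2/3$ (Tsuchiya–Muramatsu [25]) and can fail for $\lambda=0.999$ (Mascarenhas [11]). The continuous trajectories can pass near exponentially many vertices (Megiddo–Shub [12]).

Polynomial bounds have been obtained in three main ways. Below, $n$ is the number of variables and $t$ is the precision, which for integer data is of the order of the input length $L$.

i) *Adding a centering direction.* This was done by Barnes–Chopra–Jensen [2]. Todd [23] showed that switching between the affine-scaling direction and a constant-cost centering direction gives $O(\sqrt n\,t)$ iterations.

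ii) *Changing the scaling or the local model.* The primal-dual methods of Monteiro–Adler–Resende [14] and Jansen–Roos–Terlaky [9] need $O(nt^2)$ and $O(nt)$ iterations. Sturm–Zhang [22], Chua [5] and Renegar–Sondjaja [19] replace Dikin's ellipsoid by a cone and obtain $O(\sqrt n\,t)$.

iii) *Changing the problem.* On a homogeneous problem the affine-scaling direction is projectively the same as Karmarkar's [10]; see Bayer–Lagarias [3] and Gonzaga [8]. With suitable steps this yields $O(nt)$.

Only the third approach leaves the direction untouched, and $O(nt)$ is the best published bound for it that we know. For Karmarkar's algorithm the factor $n$ is attained on an example of Powell [17]. Projective methods with a $\sqrt n$ bound, such as that of Shaw–Goldfarb [21], alter the algorithm.

The aim of [23] was to come as close as possible to the affine-scaling method while keeping the $O(\sqrt n\,t)$ bound. We show that the method itself attains this bound after a suitable initialization. Given a problem in Karmarkar's form, we append $O(n^{3/2}t)$ artificial variables and prescribe a starting point. Neither depends on the data. We prove the following for $t\ge\log_2n$, in exact arithmetic.

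- For $\lambda\le1/2$ it is enough to add surplus variables to one constraint, together with one zero column. Affine scaling then reaches precision $t$ in $O(\sqrt n\,t/\lambda)$ iterations (Theorem 1).
- With some further constraints, which do not involve the original variables, the bound holds for every $\lambda<1$. It then also holds for every method that adds a nonnegative multiple of the centering direction to the affine-scaling direction and goes at least a fraction $\lambda$ of the way to the boundary (Theorem 2).
- On a homogeneous version of the padded problem, Karmarkar's algorithm with exact line search needs $O(\sqrt n\,t)$ iterations (Theorem 3).
- Theorems 1 and 2 extend to general cones, and in particular to semidefinite programs of the corresponding form (Theorem 4). Without padding, affine scaling can fail to converge to an optimum of a semidefinite program (Muramatsu [15]).

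Here $n$ always refers to the original problem. Every linear program with integer data can be solved in this way in $O(\sqrt nL)$ affine-scaling iterations. We claim nothing about the method's complexity on an unpadded problem.

The construction uses several known ideas. On a homogeneous problem an affine-scaling step acts, up to scale, as a damped Newton step toward an analytic center; this underlies the asymptotic analyses in [24, 25]. Quadratic maps of logistic type are familiar in the dynamics of affine scaling; see Bruin et al. [4]. Repeated constraints were used to steer centers by Renegar [18] and Deza–Nematollahi–Terlaky [6].

The new ingredient is a family of surplus variables that start almost dormant and become active one group at a time. They cause the constant-factor shrinking of a long step to be accompanied by a change of relative size only $O(1/\sqrt n)$ in an implicit barrier parameter.

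Section 2 gives the basic construction and section 3 analyzes it. Section 4 treats longer steps, other algorithms and other cones. Section 5 discusses the cost of an iteration.

## 2. The basic construction

Let $e$ be the vector of ones. We consider the problem

$$
(P)\qquad \min\{c^Tx:\ Ax=0,\ e^Tx=n,\ x\ge0\},
$$

where $x\in\mathbb R^n$, $n\ge2$, $Ae=0$, and the optimal value is zero. Unless $e$ is optimal, we can scale $c$ so that $c^Te=1$, and we assume this. Given $t\ge\log_2n$, we seek a feasible point of cost at most $2^{-t}$. Corollary 1 below treats problems in standard form.

We first recall the algorithm. Let $P_B$ denote orthogonal projection onto the null space of $B$. For a problem $\min\{\tilde c^Tv:\tilde Av=\tilde b,\ v\ge0\}$ and a feasible $v>0$, put $V=\operatorname{diag}(v)$ and $\|d\|_v=\|V^{-1}d\|$. Define

$$
d(v):=VP_{\tilde AV}V\tilde c=\operatorname{argmax}\{\tilde c^Td-\tfrac12\|d\|_v^2:\ \tilde Ad=0\}.
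$$

The *affine-scaling step with fraction* $\lambda$ leads to $v-\lambda\bar\alpha\,d(v)$, where $\bar\alpha=\sup\{\alpha:v-\alpha d(v)>0\}$.

Next we define the padding. Let

$$
h:=\lceil1000\sqrt n\,\rceil,\qquad \varepsilon:=1/h,\qquad W:=40n.
$$

Let $J$ be the least integer $J\ge2$ with $h^6J2^{-J}\le2^{-t}$, and put $G:=hJ$. Then $J=O(t)$ and $G=O(\sqrt n\,t)$. For $1\le i\le G$ define a cost and a threshold by

$$
\gamma_i:=h^2\,2^{-\lfloor i/h\rfloor},\qquad \beta_i:=h^3\,2^{G-J-i}. \tag{1}
$$

Since $800n\le h^2$, we have

$$
800\,nG\beta_G\le2^{-t}. \tag{2}
$$

The padded problem has the variables $x$, a scalar $\mu$, and $y_{il}$ for $1\le i\le G$, $1\le l\le W$:

$$
(Q)\qquad
\begin{aligned}
\min\quad&c^Tx+\mu+\sum_{i,l}\gamma_iy_{il}\\
&Ax=0,\qquad e^Tx-\sum_{i,l}y_{il}=n,\qquad x,y,\mu\ge0.
\end{aligned}
$$

Its optimal solutions are exactly those of $(P)$, extended by zeros. The starting point is

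$$
\mu^0=\beta_h,\qquad y^0_{il}=\frac{\min\{\beta_h,\beta_i\}}{\gamma_i},\qquad x^0=\frac{\tau^0}{n}\,e, \tag{3}
$$

where $\tau^0$ is determined by the second constraint.

For any iterate we write

$$
\tau:=e^Tx,\qquad \hat x:=nx/\tau.
$$

The point $\hat x$ is feasible in $(P)$, and it is the solution we report. By symmetry, $y_{il}$ is independent of $l$ at every iteration, so we denote it by $y_i$.

The variable $\mu$ will fall by a constant factor at each step. The variable $y_i$ changes little until $\mu$ approaches $\beta_i$, and afterwards it stays close to $\mu/\gamma_i$. Hence $\tau/\mu$ roughly doubles whenever $h$ more groups have become active. We shall see that $\hat x$ stays near the point of the central path of $(P)$ with parameter $n\mu/\tau$.

## 3. Analysis

Let $E$ be the null space of $A$ and let $K=\{x\in E:x\ge0\}$. Note that $c^Tx\ge0$ on $K$. For $x>0$ in $K$, put $X=\operatorname{diag}(x)$ and

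$$
g(x):=X^{-1}e,\qquad R_xs:=XP_{AX}Xs,\qquad \|s\|_x^*:=\|R_xs\|_x.
$$

Thus $R_xs\in E$ represents the functional $d\mapsto s^Td$ on $E$ in the inner product of $\|\cdot\|_x$.

We use three standard properties of the barrier function [16]. First, for $a>0$,

$$
g(ax)=g(x)/a,\qquad \|s\|^*_{ax}=a\|s\|^*_x,\qquad R_xg(x)=x,\qquad \|x\|_x^2=g(x)^Tx=n. \tag{4}
$$

Second, if $d\in E$ and $\|d\|_x<1$, then $x-d$ is interior to $K$, and

$$
\|s\|^*_{x-d}\le\frac{\|s\|_x^*}{1-\|d\|_x},\qquad 
\|R_xg(x-d)-x-d\|_x\le\frac{\|d\|_x^2}{1-\|d\|_x}. \tag{5}
$$

Third,

$$
\|z\|_x\le g(x)^Tz\quad\text{for all } z\in K. \tag{6}
$$

We measure proximity to the central path as in Roos–Vial [20], by

$$
\delta(x,\mu):=\min_{\theta\in\mathbb R}\|c/\mu+\theta e-g(x)\|_x^*.
$$

By (4), $\delta(ax,a\mu)=\delta(x,\mu)$ for $a>0$.

**Lemma 1.** *Suppose $\|c/\mu+\theta e-g(x)\|_x^*\le1/2$, and let $x^*$ be optimal in $(P)$. Then*

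$$
0\le\theta\tau\le2n,\qquad c^Tx\le2n\mu,\qquad g(\hat x)^Tx^*\le4n.
$$

*Proof.* Put $s=c/\mu+\theta e$. By (6),

$$
\theta n=s^Tx^*\ge g(x)^Tx^*-\tfrac12\|x^*\|_x\ge\tfrac12g(x)^Tx^*\ge0.
$$

Also $c^Tx/\mu+\theta\tau=s^Tx\le n+\sqrt n/2\le2n$, and both terms on the left are nonnegative. Finally, $g(\hat x)^Tx^*=(\tau/n)\,g(x)^Tx^*\le2\theta\tau\le4n$. ∎

For use in section 4 we allow the right-hand side of the second constraint of $(Q)$ to vary. For $v=(x,y,\mu)$ put

$$
r(v):=e^Tx-\sum_{i,l}y_{il},\qquad a_i:=\gamma_iy_i/\mu.
$$

Consider a point $v>0$ with $Ax=0$ and with $y_{il}$ independent of $l$. We call it *regular* if $0\le r(v)\le n$, $\beta_G/2<\mu\le\beta_h$, and the following hold for all $i$:

$$
\delta(x,\mu)\le\frac1{10}, \tag{7}
$$

$$
(1-\varepsilon)\frac{\beta_i}{\beta_i+\mu}\le a_i\le1+2\varepsilon, \tag{8}
$$

$$
\frac1{y_i}+\frac{3n}\tau\ge\frac{\gamma_i}{\beta_i}. \tag{9}
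$$

**Lemma 2.** *The point (3) is regular. This remains true if the right-hand side $n$ in $(Q)$ is replaced by any $r\in[0,n]$.*

*Proof.* We have $a_i=\min\{1,\beta_i/\mu^0\}$ and $y_i^0\le\beta_i/\gamma_i$, which give (8) and (9). From (1),

$$
\sum_iy_i^0\le\frac{\mu^0}{h^2}\Big(h+1+2\sum_{m\ge1}2^{\lfloor m/h\rfloor-m}\Big)\le\frac{\mu^0(h+4)}{h^2}.
$$

Since $\mu^0\ge h^3$, we also have $r\le W\mu^0/h^2$. Hence $\tau^0\le W\mu^0(h+5)/h^2\le41n\mu^0/h$.

If $d\in E$ and $\|d\|_e<1$, then $c^T(e-d)\ge0$. Therefore $\|c\|_e^*\le c^Te=1$. Taking $\theta=n/\tau^0$ gives

$$
\delta(x^0,\mu^0)\le\frac{\tau^0}{n\mu^0}\le\frac{41}{h}<\frac1{10}.\qquad∎
$$

The next lemma shows that each surplus variable is a very small part of $\tau$, and that $a_i$ is very close to one on average.

**Lemma 3.** *At a regular point,*

$$
\frac n\tau\le\varepsilon^2,\qquad \max_i\frac{y_i}\tau\le\frac\varepsilon{2n},\qquad W\sum_i\frac{y_i}\tau\,|a_i-1|\le67\varepsilon.
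$$

*Proof.* Choose $j$ with $\beta_j/2<\mu\le\beta_j$, so that $h\le j\le G$, and put $\sigma=\mu/\gamma_j$.

For the $h$ indices $j-h<i\le j$ we have $\beta_i\ge\mu$ and $\gamma_i\le2\gamma_j$. For these, (8) gives $y_i\ge(1-\varepsilon)\sigma/4\ge\sigma/5$. Hence

$$
\tau\ge Wh\sigma/5=8nh\sigma. \tag{10}
$$

The ratio $\beta_i/\gamma_i$ is nonincreasing in $i$ and equals $h$ at $i=G$. So $\sigma\ge h/2$, and (10) gives the first inequality.

For $i\le j$, (8) gives $y_i\le2\sigma$. For $i=j+m$ with $m\ge1$, we have $\beta_i/\mu\le2^{1-m}$ and $\gamma_j/\gamma_i\le2^{\lceil m/h\rceil}\le2^{1+(m-1)\varepsilon}$. Thus

$$
\beta_i/\gamma_i\le2\sigma\,2^{-(m-1)(1-\varepsilon)}.
$$

In particular $3n/\tau\le\gamma_i/(2\beta_i)$ by (10), and then (9) yields

$$
y_{j+m}\le4\sigma\,2^{-(m-1)(1-\varepsilon)}.
$$

So $y_i\le4\sigma$ for every $i$, which with (10) proves the second inequality. We also obtain $\sum_{i>j}y_i\le9\sigma$.

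Finally, (8) implies $|a_i-1|\le2\varepsilon+\mu/(\beta_i+\mu)$, and the last fraction is at most $\min\{1,2^{i-j}\}$. Since $W\sum_iy_i\le\tau$,

$$
W\sum_i\frac{y_i}\tau|a_i-1|\le2\varepsilon+\frac W\tau(4\sigma+9\sigma)\le67\varepsilon.\qquad∎
$$

We now examine the search direction. For $\zeta\ge0$ let

$$
q(\zeta):=\operatorname{argmax}\{\tilde c^Tq/\mu-\tfrac12\|q\|_v^2:\ Aq_x=0,\ r(q)=\zeta\,r(v)\},
$$

where $\tilde c$ is the cost vector of $(Q)$. Then $q(0)=d(v)/\mu$. Positive values of $\zeta$ are needed only in section 4.

With $\theta$ the multiplier of the last constraint, the components of $q=q(\zeta)$ are

$$
q_x=R_x(c/\mu+\theta e),\qquad q_{y_i}=y_i(a_i-\theta y_i),\qquad q_\mu=\mu. \tag{11}
$$

Put $p:=q_x-x$ and $\xi:=e^Tp/\tau$. Let $\theta_0$ attain the minimum defining $\delta(x,\mu)$, and put $p_0:=R_x(c/\mu+\theta_0e)-x$. Thus $\|p_0\|_x=\delta(x,\mu)$.

**Lemma 4.** *At a regular point, and for $0\le\zeta\le h$,*

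$$
|\xi|\le69\varepsilon,\qquad \|p\|_x\le\tfrac15,\qquad 0\le\theta\tau\le2n,\qquad 0\le\theta y_i\le\varepsilon\ \text{ for all } i.
$$

*Proof.* Let $f=R_xe$, so that $p=p_0+(\theta-\theta_0)f$. By the choice of $\theta_0$, the vectors $p_0$ and $f$ are orthogonal in the local inner product; that is, $e^Tp_0=0$. Hence

$$
\xi\tau=(\theta-\theta_0)\|f\|_x^2.
$$

In particular, $\xi$ has the sign of $\theta-\theta_0$. Since $\|f\|_x\ge e^Tx/\|x\|_x=\tau/\sqrt n$, we also have

$$
\|p-p_0\|_x\le\sqrt n\,|\xi|. \tag{12}
$$

Using (11) and $\tau=W\sum_iy_i+r(v)$, the constraint $r(q)=\zeta r(v)$ becomes

$$
\xi+(\theta-\theta_0)\frac W\tau\sum_iy_i^2
=W\sum_i\frac{y_i}\tau\,(a_i-1-\theta_0y_i)+(\zeta-1)\frac{r(v)}\tau.
$$

Lemmas 1 and 3 give $0\le\theta_0y_i\le\varepsilon$. By Lemma 3 again, the right side is at most $67\varepsilon+\varepsilon+h\varepsilon^2=69\varepsilon$ in absolute value. The two terms on the left have the same sign, so $|\xi|\le69\varepsilon$.

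Now (7) and (12) give $\|p\|_x\le0.1+0.069<1/5$. Therefore Lemma 1 applies to $\theta$, and with Lemma 3 it gives the remaining bounds. ∎

**Lemma 5.** *Let $v$ be regular with $\mu>\beta_G$. Let $0<\eta\le1/2$, $0\le\zeta\le h$ and $\eta\zeta\le1$. Then $v^+=v-\eta\,q(\zeta)$ is regular.*

*Proof.* We have $\mu^+=(1-\eta)\mu>\beta_G/2$ and $r(v^+)=(1-\eta\zeta)\,r(v)\in[0,n]$. Put $\omega=\eta/(1-\eta)\le1$. Then

$$
x^+=(1-\eta)(x-\omega p),\qquad y_i^+=y_i\big(1-\eta(a_i-\theta y_i)\big).
$$

Both are positive, by Lemma 4, (5) and (8).

*Condition (7).* By scale invariance, $\delta(x^+,\mu^+)=\delta(x-\omega p,\mu)$. Take

$$
s=c/\mu+\big((1-\omega)\theta_0+\omega\theta\big)e,
$$

so that $R_xs=x+\omega p+(1-\omega)p_0$. By (5) and $\|p\|_x\le1/5$,

$$
\|s-g(x-\omega p)\|_x^*\le\frac{1-\omega}{10}+\frac{\omega^2/25}{1-\omega/5}\le\frac{1-\omega/2}{10}.
$$

Passing to the norm at $x-\omega p$ costs a factor of at most $1/(1-\omega/5)$. Hence $\delta(x^+,\mu^+)\le1/10$.

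*Condition (8).* We drop the index $i$. Direct substitution gives

$$
a^+=a\big(1+\omega(1-a+\theta y)\big),\qquad\text{or}\qquad a^+-1=(1-\omega a)(a-1)+\omega a\,\theta y.
$$

If $\omega a\le1$, then $a^+-1$ is a convex combination of $a-1$ and $\theta y$, so it is at most $2\varepsilon$. If $\omega a>1$, then $a>1$, the first term is negative, and the second is at most $(1+2\varepsilon)\varepsilon\le2\varepsilon$. This proves the upper bound.

For the lower bound, let $\chi(a)=a(1+\omega(1-a))$, so that $a^+\ge\chi(a)$. If $a>1$, then

$$
\chi(a)\ge a(2-a)\ge1-4\varepsilon^2\ge1-\varepsilon,
$$

which suffices. If $a\le1$, put $\pi=\beta/(\beta+\mu)$. The function $\chi$ is increasing and concave on $[0,1]$ and vanishes at zero. So $\chi(a)\ge\chi((1-\varepsilon)\pi)\ge(1-\varepsilon)\chi(\pi)$. Moreover,

$$
\chi(\pi)=\pi\big(1+\omega(1-\pi)\big)\ge\frac\pi{1-\eta(1-\pi)}=\frac\beta{\beta+\mu^+}.
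$$

*Condition (9).* We use $1/(1-u)\ge1+u$ for $u<1$, together with $\tau^+=\tau(1-\eta(1+\xi))$. By Lemma 4,

$$
\frac1{y_i^+}\ge\frac1{y_i}-\eta\theta\ge\frac1{y_i}-\frac{2n\eta}\tau,\qquad
\frac{3n}{\tau^+}\ge\frac{3n}\tau+\frac{3n\eta(1+\xi)}\tau\ge\frac{3n}\tau+\frac{2n\eta}\tau.
$$

Hence the left side of (9) does not decrease. ∎

Call a regular point *terminal* if $\mu\le\beta_G$. At such a point, Lemma 1 and (8) give

$$
c^Tx+\mu+W\sum_i\gamma_iy_i\le(2n+1+2WG)\mu\le81\,nG\beta_G. \tag{13}
$$

Since $\tau\ge n$ by Lemma 3, it follows from (2), (13) and Lemma 1 that

$$
c^T\hat x\le2^{-t},\qquad g(\hat x)^Tx^*\le4n\ \text{ for every optimal }x^*. \tag{14}
$$

It remains to find the length of an affine-scaling step. At a regular point, consider $v-\eta\,q(0)$. Its $\mu$-component vanishes at $\eta=1$. For $\eta<5/6$, its $x$-component $(1-\eta)x-\eta p$ is interior because $\|p\|_x\le1/5$, and its $y$-component is positive because $a_i-\theta y_i\le1+2\varepsilon$. Thus

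$$
5/6\le\mu\bar\alpha\le1. \tag{15}
$$

A step with fraction in $[\lambda,1/2]$ therefore has the form required by Lemma 5, with $\zeta=0$ and $5\lambda/6\le\eta\le1/2$. It multiplies $\mu$ by at most $1-5\lambda/6\le2^{-\lambda}$. Since $\mu^0/\beta_G=2^{G-h}$, a terminal point is reached within $G/\lambda$ iterations. Later steps only decrease the objective of $(Q)$, and that objective always bounds $c^T\hat x$ from above. We have proved

**Theorem 1.** *Let $0<\lambda\le1/2$. Apply the affine-scaling method to $(Q)$ from the point (3), with any step fractions in $[\lambda,1/2]$. Within $G/\lambda=O(\sqrt n\,t/\lambda)$ iterations it reaches an iterate satisfying (14). At that iterate and at all later ones, both the objective of $(Q)$ and $c^T\hat x$ are at most $2^{-t}$.*

The assumption of a zero optimal value is removed in the usual way, by combining primal and dual.

**Corollary 1.** *Consider $\min\{c^Tx:Ax=b,\ x\ge0\}$ with $n\ge2$ variables. Let $x^0>0$ be feasible, let $s^0>0$ be a feasible dual slack vector, and put $\Gamma=(x^0)^Ts^0$. Suppose that $\Gamma\le2^t$ and $x_j^0s_j^0\ge2^{-t}\Gamma$ for all $j$. Then $O(\sqrt n\,t)$ affine-scaling steps with fraction $1/2$, on an explicit padded problem, yield a feasible primal-dual pair with duality gap at most $2^{-t}$.*

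*Proof.* Consider the cone of $(x,s,w)\ge0$ with $A(x-wx^0)=0$ and $s-ws^0\in\operatorname{range}A^T$, and the linear objective

$$
\big((s^0)^Tx+(x^0)^Ts-w\Gamma\big)/\Gamma.
$$

By orthogonality, this objective equals $x^Ts/(w\Gamma)$ when $w>0$. It is nonnegative when $w=0$. It equals one at $(x^0,s^0,1)$ and zero at $(x^*,s^*,1)$ for an optimal pair $(x^*,s^*)$. Dividing each variable by its value at $(x^0,s^0,1)$ therefore gives a problem of the form $(P)$ with $n'=2n+1$ variables.

Since $(s^0)^Tx^*+(x^0)^Ts^*=\Gamma$, the scaled components of $(x^*,s^*,1)$ sum to at most $1+2^t$. So this problem has an optimal solution with $w\ge n'/(1+2^t)$.

Apply Theorem 1 with precision $3t+3$. By (14), the resulting point has $\hat w\ge1/(4(1+2^t))\ge2^{-t-3}$. Undoing the scaling and dividing by $\hat w$ gives a feasible pair with gap at most $\Gamma\,2^{-3t-3}/\hat w\le2^{-t}$. ∎

For integer data, Monteiro and Adler [13] construct an artificial problem with a known centered pair, for which precision $t=O(L)$ suffices to solve the original problem. Corollary 1 then gives $O(\sqrt nL)$ iterations.

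## 4. Refinements

Lemma 5 requires that $\mu$ be at most halved in one step, whereas implementations use fractions such as $0.99$. To cover these we append blocks of variables, called *brakes*. They share no constraint with the rest of the problem and serve only to bring the boundary closer.

Let $M=400\cdot22^2$. For $i=0,\dots,6G$, brake $i$ has nonnegative variables $u_i,z_{il},z'_{il}$ and the constraints

$$
z_{il}-z'_{il}=u_i\qquad(1\le l\le M).
$$

It contributes $\kappa_iu_i$ to the objective, where $\kappa_i=180\,(8/9)^i\beta_h$. Its starting values are

$$
u_i=1-0.9\,(8/9)^i,\qquad z'_{il}=21,\qquad z_{il}=21+u_i. \tag{16}
$$

Let $(Q')$ denote $(Q)$ with the brakes appended. The vector $d(v)$ for $(Q')$ is computed separately for $(Q)$ and for each brake.

**Lemma 6.** *Suppose the brake variables have been moved from (16) by steps $-\alpha_kd$ with $\alpha_k>0$, and have stayed positive. Put $S=1/\beta_h+\sum_k\alpha_k$. Let $\alpha_B$ be the largest next step that keeps them nonnegative. Then:*

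*(a) $\alpha_B\ge S/9$, and $\kappa_iu_i\le56/S$ for all $i$;*

*(b) if $\beta_hS\le2^G$, then $\alpha_B\le S/2$.*

*Proof.* Fix a brake and drop its index. By symmetry, $z_l=z$ and $z_l'=z'$ for all $l$. The components of $d$ are

$$
d_u=\frac\kappa D,\qquad d_z=\frac{z^2d_u}{z^2+z'^2},\qquad d_{z'}=-\frac{z'^2d_u}{z^2+z'^2},\qquad\text{where } D=\frac1{u^2}+\frac M{z^2+z'^2}.
$$

So $u$ and $z$ decrease while $z'$ increases. Since $z-z'=u>0$, both $z$ and $z'$ stay in $[21,22]$. Therefore

$$
u^{-2}+200\le D\le u^{-2}+220.
$$

Put $T=\kappa S$. We claim that

$$
200(1-u)\le T\le1/u+220(1-u). \tag{17}
$$

Initially $T=200(1-u)$. A step increases $T$ by $D(u-u^+)$, and $(u-u^+)/u^2\le1/u^+-1/u$. Hence both inequalities persist.

The largest step allowed by this brake is $uD/\kappa=S\,uD/T$. Now $uD\ge1/u+200u\ge\max\{1/u,28\}$, so (17) gives $T\le9uD$. Also $\kappa u=Tu/S\le(1+220u(1-u))/S\le56/S$. This proves (a).

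For (b), note that $1\le\beta_hS\le2^G<(9/8)^{6G}$. So some brake has $160\le T\le180$. For that brake, (17) gives first $u\ge1/10$ and then

$$
uD\le1/u+220u\le2/u+220-T\le80\le T/2.\qquad∎
$$

With the brakes in place we can also allow an arbitrary nonnegative multiple of the centering direction $d^c(v):=VP_{\tilde AV}e$. As recalled in [23], most primal interior-point directions combine $d^c$ with $-d$. Consider any method of the form

$$
v^{k+1}=v^k-\alpha_kd(v^k)+\rho_kd^c(v^k)>0,\qquad \alpha_k>0,\quad\rho_k\ge0. \tag{18}
$$

We say that its steps are *$\lambda$-long* if $v^k+(v^{k+1}-v^k)/\lambda$ is never interior. This means that each search ray meets the boundary and that the step covers at least a fraction $\lambda$ of the distance to it.

**Theorem 2.** *Let $0<\lambda<1$. Apply any method (18) with $\lambda$-long steps to $(Q')$, starting from (3) and (16). Within $25G/\lambda=O(\sqrt n\,t/\lambda)$ iterations it reaches an iterate satisfying (14).*

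*In particular, this holds for the affine-scaling method with any step fractions in $[\lambda,1)$. In that case the objective of $(Q')$ and $c^T\hat x$ are at most $2^{-t}$ from that iterate on.*

*Both statements remain true if the right-hand side $n$ is replaced by any $r\in[0,n]$, except that the bound on $c^T\hat x$ is then claimed only at the iterate satisfying (14).*

*Proof.* Multiplying $v$ by a positive scalar multiplies $d(v)$ and $d^c(v)$ by positive scalars and leaves $\hat x$ unchanged. So we may divide each new iterate by $1+\rho_k$, rescaling the later $\alpha_k$ accordingly. The steps remain $\lambda$-long.

Write $d^c(v)=v-v'$, where $v'$ minimizes $\|v'\|_v$ subject to $\tilde Av'=\tilde Av$. The brake constraints are homogeneous, so $v'$ vanishes on the brakes. On the other variables, $q(\zeta)=d(v)/\mu+\zeta v'$. After the division, a step reads

$$
v^+=v-\frac\alpha{1+\rho}\,d(v)-\frac\rho{1+\rho}\,v'.
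$$

On the brakes this is an affine-scaling step of size $\alpha/(1+\rho)$. On the variables of $(Q)$ it is $v-\eta\,q(\zeta)$, with

$$
\eta=\frac{\alpha\mu}{1+\rho},\qquad \zeta=\frac\rho{\alpha\mu},\qquad \eta\zeta<1.
$$

We prove by induction that, up to the first terminal point, $(x,y,\mu)$ is regular and $S\le1/\mu\le2S$. This holds initially. Assume it at a point with $\mu>\beta_G$.

Then $\beta_hS\le\beta_h/\mu\le2^G$, so Lemma 6 and (15) give

$$
1/18\le\mu\bar\alpha\le\mu\alpha_B\le1/2, \tag{19}
$$

where $\bar\alpha$ now refers to $(Q')$. The brake variables remain positive, so $\eta\le1/2$.

Because the step is $\lambda$-long, the point

$$
v-\frac\alpha{\lambda+\rho}\,d(v)-\frac\rho{\lambda+\rho}\,v' \tag{20}
$$

is not interior. The vector with $x$-component $(r(v)/\tau)x$ and all other components zero is a candidate for $v'$. Hence $\|v'\|_v\le\sqrt n\,\varepsilon^2<1/2$, and $v-2\rho v'/(\lambda+\rho)$ is interior. The point (20) is the midpoint of this point and $v-2\alpha d(v)/(\lambda+\rho)$, so the latter is not interior. By (19),

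$$
\alpha\mu\ge(\lambda+\rho)/36.
$$

It follows that $\zeta\le36\le h$ and $\eta\ge\lambda/36$.

Lemma 5 now shows that the next point is regular. The step increases $S$ by $\eta/\mu$ and increases $1/\mu$ by $\eta/((1-\eta)\mu)$, so $S\le1/\mu\le2S$ is preserved. This completes the induction.

Each step multiplies $\mu$ by at most $1-\lambda/36\le2^{-\lambda/25}$. A terminal point is therefore reached within $25G/\lambda$ iterations, and it satisfies (14).

If all $\rho_k$ are zero, no rescaling has taken place. By Lemma 6(a), the brakes contribute at most $112(6G+1)\mu\le700G\beta_G$ to the objective at the terminal point. With (13) and (2), the objective is at most $2^{-t}$ there, and it decreases afterwards. When $r=n$ it bounds $c^T\hat x$ from above. ∎

Next we treat Karmarkar's algorithm. In $(Q')$ replace the right-hand side $n$ by zero, so that all constraints are homogeneous. Let $N_0$ be the number of variables. Append $2N_0$ more, with zero columns, zero costs and starting value one, and put $N=3N_0$. Divide every variable by its starting value, and add the constraint $e^Tv=N$.

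The resulting problem $(Q'')$ is in Karmarkar's form, with optimal value zero. It has optimal solutions with $x=0$, so what matters is the point $\hat x$ read off from the iterates.

**Theorem 3.** *Apply Karmarkar's projective algorithm to $(Q'')$ from $e$, with exact line search on the potential function $\phi(v)=N\ln\tilde c^Tv-\sum_j\ln v_j$. Within $50G=O(\sqrt n\,t)$ iterations it reaches an iterate satisfying (14).*

*Proof.* Let $d(v)$ be the affine-scaling vector for the homogeneous constraints alone. It is invariant under the diagonal change of variables just made. Put $w=V^{-1}d(v)$. Since $\tilde AVe=0$, we have $e^Tw=\tilde c^Tv>0$, and Karmarkar's direction in the scaled space is $-(w-\bar we)$ with $\bar w=e^Tw/N$.

Now

$$
e-s(w-\bar we)=(1+s\bar w)(e-\alpha w),\qquad \alpha=\frac s{1+s\bar w}.
$$

Some components of $w$ are zero, so $\max_jw_j>\bar w$. Hence, as $s$ runs over the positive steps that stay interior, $\alpha$ runs over $(0,\bar\alpha)$, where $\bar\alpha=1/\max_jw_j$. Both $\phi$ and $\hat x$ are unchanged when $v$ is multiplied by a positive scalar. Up to scale, then, Karmarkar's algorithm is the affine-scaling method with $\alpha$ chosen to minimize $\phi(v-\alpha d(v))$.

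For $\alpha\le\bar\alpha/2$,

$$
\frac d{d\alpha}\phi(v-\alpha d(v))=-\frac{N\|w\|^2}{e^Tw-\alpha\|w\|^2}+\sum_j\frac{w_j}{1-\alpha w_j}\le-\frac{N\|w\|^2}{\|w\|_1}+2\|w\|_1.
$$

At most $N/3$ components of $w$ are nonzero, so $N\|w\|^2\ge3\|w\|_1^2$, and the derivative is negative.

Before a terminal point is reached, (19) shows that the objective is still at least $\mu/2$ at $\alpha=\bar\alpha$. So $\phi\to+\infty$ as $\alpha\to\bar\alpha$. Thus a minimizer exists, and its step fraction lies in $(1/2,1)$. Theorem 2 applies with $r=0$ and $\lambda=1/2$. ∎

Finally, the proofs of Theorems 1 and 2 used the nonnegativity of $x$ only through (4)–(6). Let $K$ be any closed pointed convex cone with nonempty interior in a finite-dimensional space $E$. Let $F$ be a logarithmically homogeneous self-concordant barrier for $K$ with parameter $n$. Multiplying $F$ by a constant in $[1,2]$, we may take $n\ge2$ to be an integer. Put

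$$
g(x)=-F'(x),\qquad \|d\|_x^2=\langle F''(x)d,d\rangle,\qquad R_x=F''(x)^{-1}.
$$

Then (4)–(6) hold [16, Chapter 2].

Fix an interior point $e$ of $K$, and wherever $e$ is used as a linear functional, read $g(e)$. In $(P)$, $(Q)$ and $(Q')$, replace "$Ax=0,\ x\ge0$" by "$x\in K$". Define $d(v)$ by the same maximization as before, using $\|\cdot\|_x$ on the $x$-component. Define $d^c(v)$ as the projection of $v$ onto the null space of the constraints in the same norm. The proofs are then unchanged, and we obtain

**Theorem 4.** *Suppose that $\min\{\langle c,x\rangle:x\in K,\ \langle g(e),x\rangle=n\}=0$, that $\langle c,e\rangle=1$, and that $t\ge\log_2n$. Then Theorems 1 and 2 hold for this problem, with the same padding and the same constants.*

For semidefinite programming, $E$ is a space of symmetric $n\times n$ matrices containing the identity, $K$ consists of its positive semidefinite members, and $F=-\ln\det$.

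## 5. Computational remarks

The padding does not enlarge the linear systems. By (11), an iteration needs the two projections $P_{AX}Xc$ and $P_{AX}Xe$, which share one factorization. One scalar linear equation then determines $\theta$. Copies of a variable remain equal, so the rest of the iteration, including the brakes and the ratio test, takes $O(n+\sqrt n\,t)$ arithmetic operations.

The costs $\gamma_i$ have $O(t)$ bits. The starting values and the brake costs have $O(\sqrt n\,t)$ bits. The padded problems thus have polynomial size, but their variables range over many orders of magnitude. We have not analyzed the effect of rounding.

We have made no attempt to reduce the constants, and we report no experiments. The construction is not proposed for practical use: it makes $\hat x$ follow the central path at the pace of a short-step method, even on easy problems. It shows that the $O(\sqrt n\,t)$ bound requires neither a centering direction, nor a proximity test, nor a restriction to short steps, because a data-independent initialization can replace all three.
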